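# The SNR Cost of Polynomial Estimation in Gaussian Channels

Claude

*Autonomous unpublished manuscript*

**Abstract.** Let $Y=X+N$, where $N$ is standard normal in $\mathbb R^d$ and the independent input satisfies $|X|\le R$. We determine how much signal-to-noise ratio (SNR) is lost when conditional expectations given $Y$ are replaced by polynomials of degree $n=\theta R^2$. As $R\to\infty$, for every dimension, input law and estimand, such polynomials do as well as the optimal estimator of a channel whose SNR is smaller by a fraction $\kappa(\theta)$. We prove that the least such fraction has exact order $\sqrt\theta\,e^{-\pi\sqrt\theta}$ for large $\theta$. We deduce a sharp threshold at $\sqrt n=\frac R\pi(\log R+\log\log R+O(1))$. Above it, polynomials asymptotically attain the minimum mean-square error for every input. Below it, there are inputs that a threshold test recovers and for which polynomials are asymptotically no better than a constant. Past the threshold the gap decays as $e^{-\pi\sqrt n/R}$ up to a polynomial factor, uniformly in the dimension, and this exponent is optimal.

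## 1 Introduction

This paper measures the price of requiring an estimator to be a polynomial. Consider the channels
$$Y_\rho=\rho X+N,\qquad Y=Y_1,$$
where $X\in\mathbb R^d$ satisfies $|X|\le R$, the noise is $N\sim\mathcal N(0,I_d)$, and $\rho^2$ is the SNR. The estimand $T$ is any square-integrable random vector with $(T,X)$ independent of $N$. The main example is $T=X$. We compare the minimum mean-square error (MMSE) with its polynomial counterpart:
$$\operatorname{mmse}(T\mid Y)=\mathbb E\big|T-\mathbb E[T\mid Y]\big|^2,\qquad \operatorname{pmmse}_n(T\mid Y)=\min_{\deg q\le n}\mathbb E|T-q(Y)|^2 .$$
Their difference is the squared $L^2(P_Y)$-distance from $\mathbb E[T\mid Y]$ to the polynomials of degree at most $n$.

For $d=1$ and $T=X$, Alghamdi and Calmon [1] showed that this distance is positive unless $X$ is Gaussian or constant. They also obtained superpolynomial decay in $n$ for a fixed, even, unimodal, compactly supported input. These results leave open how large the degree must be for a signal of a given strength, which is the quantity that matters in high dimension. We ask three questions, each uniformly over dimensions and input laws.

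- **(Q1)** How much extra SNR does a polynomial of degree $n$ need in order to match the conditional expectation?
- **(Q2)** From which degree on is no extra SNR needed?
- **(Q3)** How fast does the gap close beyond that degree?

All three answers are governed by
$$\theta=\frac n{R^2},\qquad \delta(\theta)=\sqrt\theta\,e^{-\pi\sqrt\theta}.$$

Our main result answers (Q1). Let $\kappa(\theta)$ be the worst-case fraction of SNR lost by polynomials of degree $\theta R^2$ as $R\to\infty$ (Definition 2). Theorem 2 shows that
$$\Big(\frac4e-o(1)\Big)\delta(\theta)\le\kappa(\theta)\le(16+o(1))\,\delta(\theta)\qquad(\theta\to\infty).\tag{1}$$
Equivalently, the degree that is necessary and sufficient to lose only a small fraction $\kappa$ is
$$n=\frac{R^2}{\pi^2}\Big(\log\frac1\kappa+\log\log\frac1\kappa+O(1)\Big)^2 .$$
The upper bound in (1) covers every dimension and estimand, while the lower bound already holds for scalar binary inputs with $T=X$. We do not determine the constant between $4/e$ and $16$. The upper bound comes from an explicit linear map, independent of the input law, that turns any estimator for the weaker channel into a polynomial (Theorem 1).

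For (Q2), Theorem 3 shows that the worst-case gap for $T=X$, divided by $\operatorname{Var}X$, falls from $1$ to $0$ at
$$\sqrt n=\frac R\pi\big(\log R+\log\log R+O(1)\big).$$
In terms of the peak energy $\mathcal E=R^2$, the critical degree is $(1+o(1))\,\mathcal E\log^2\mathcal E/(4\pi^2)$.

For (Q3), Theorem 4 gives an absolute constant $C$ such that
$$\operatorname{pmmse}_n(T\mid Y)-\operatorname{mmse}(T\mid Y)\le C\,\theta^{5/2}\,n\,e^{-\pi\sqrt\theta}\operatorname{Var}T\qquad(n\ge R^2\ge1).\tag{2}$$
The constant $\pi$ cannot be increased.

The quantity $\operatorname{pmmse}_n$ underlies the moment formulas for information measures in [2]. As the low-degree MMSE of Schramm and Wein [3], it is also a standard measure of the complexity of high-dimensional estimation; see [4]. The closest upper bound there is due to Fu, Jones, Sohn and Wein [5, Appendix E]. For the $p\times p$ spiked Wigner model with a bounded prior and almost every signal strength, they show that degree $O_\epsilon(p)$ comes within $\epsilon$ of the Bayes error. Their argument also compares with a weaker signal. Buckser and Wein [6] construct polynomial tests for several specific models. Inequality (1) applies to all bounded Gaussian additive models and gives the cost of such a comparison, with a converse.

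Dimension-free approximations of $\mathbb E[X\mid Y]$ also arise in the study of diffusion models. Gatmiry, Kelner and Lee [7] use degree of order $(R^6+\log^3\frac1\epsilon)\log^4\frac1\epsilon$, whereas (2) requires $O(R^2\log^2\frac R\epsilon)$. Bizeul [8] and Baliga [9] prove dimension-free approximation theorems under curvature assumptions.

Several of our tools are borrowed. Lemma 1 is the norm bound for composition operators on Fock space [10]. Combining a holomorphic semigroup with harmonic measure to control high degrees is an idea found in [11, 12], and [9] propagates a high-order zero along real time instead. The converse uses the harmonic majorants of weighted potential theory [13]. Proposition 3 uses the creation operators of noncommutative function theory [14].

### 1.1 Notation

Logarithms are natural. We write $|\cdot|$ for the Euclidean norm of a vector or tensor, and $\operatorname{Var}T=\mathbb E|T-\mathbb ET|^2$. The mean of a function $g$ over the unit circle is $\langle g\rangle$. Positive constants $c,C$ may change from line to line. For a possibly vector-valued $f$ on $\mathbb R^d$ and $x\in\mathbb R^d$, put
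$$\|f\|_x^2=\mathbb E|f(x+N)|^2 .$$

With $\mathrm{He}_\alpha$ the monic Hermite polynomials, let
$$\Pi_mf=\sum_{|\alpha|=m}\frac{\mathbb E[f(N)\mathrm{He}_\alpha(N)]}{\alpha!}\,\mathrm{He}_\alpha .$$
By Cauchy–Schwarz, $\Pi_m$ is continuous for each norm $\|\cdot\|_x$. A *multiplier of degree $n$* is an operator $S=\sum_{m\le n}\chi_m\Pi_m$ with real $\chi_m$. Its values are polynomials of degree at most $n$.

For $w\in\mathbb C$, define $U_w=\sum_m w^m\Pi_m$ on polynomials. For $0\le\rho\le1$, Mehler's formula
$$U_\rho f(y)=\mathbb Ef\big(\rho y+\sqrt{1-\rho^2}\,N\big)$$
extends the definition to general $f$. Jensen's inequality gives $\|U_\rho f\|_x\le\|f\|_{\rho x}$.

### 1.2 Assumptions

The only restriction on the input is a peak constraint. We assume no symmetry, unimodality or independence of coordinates. Our results concern the degree of a polynomial, and not the time needed to evaluate it.

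**Definition 1.** Let $\mathscr C_R$ be the class of pairs $(T,X)$ of random vectors, of arbitrary finite dimensions and independent of $N$, with $|X|\le R$ almost surely and $0<\operatorname{Var}T<\infty$.

## 2 Polynomial Simulation of a Weaker Channel

From $Y$ one can simulate $Y_\rho$ by scaling and adding noise. An estimator $f$ for the weaker channel thus yields the estimator $U_\rho f$ for the original one. We show that $U_\rho f$ is close to one polynomial under all admissible inputs at once. For $\beta>0$, define
$$L(\beta)=\frac2\pi\int_0^{\pi/2}\operatorname{arcsinh}\frac{\beta}{\sin\phi}\,d\phi,\qquad J(\beta)=\frac1{4\pi\beta}\int_0^{\pi/2}\frac{d\phi}{\beta+\sqrt{\beta^2+\sin^2\phi}} .$$

**Theorem 1.** Fix $n\in\mathbb N$ and $R,\beta,s>0$, and set
$$\rho=e^{-s-L(\beta)},\qquad \varepsilon=\exp\big(-ns+(1-\rho^2)R^2J(\beta)\sinh s\big).$$
There is a multiplier $S$ of degree $n$, with coefficients depending only on $n,R,\beta,s$, such that in every dimension
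$$\|Sf-U_\rho f\|_x\le\varepsilon\|f\|_{\rho x}\quad\text{whenever } |x|\le R\text{ and }\|f\|_{\rho x}<\infty.\tag{3}$$
Consequently, every $(T,X)\in\mathscr C_R$ satisfies
$$\sqrt{\operatorname{pmmse}_n(T\mid Y)}\le\sqrt{\operatorname{mmse}(T\mid Y_\rho)}+\varepsilon\sqrt{\operatorname{Var}T}.\tag{4}$$

The proof averages $U_w$ over a curve of complex $w$, so we first bound these operators.

**Lemma 1.** For a polynomial $f$, points $x,x'\in\mathbb R^d$ and complex $|w|<1$,
$$\|U_wf\|_x\le\exp\Big(\frac{|wx-x'|^2}{2(1-|w|^2)}\Big)\|f\|_{x'} .$$

*Proof.* See Appendix A. ∎

The next lemma produces a multiplier from each choice of curve. For $0<r<1$, write
$$B(z)=\frac{r-z}{1-rz},\qquad P(z)=\frac{1-r^2}{|1-rz|^2}.$$
On the unit circle, $|B|=1$ and $P$ is the Poisson kernel of the point $r$.

**Lemma 2.** Let $\lambda$ be a positive real-analytic function on the unit circle with $\lambda(\bar z)=\lambda(z)$, and let $\rho=re^{-\langle\lambda P\rangle}$. Take either

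- (a) $\rho'=\rho$ and $Q=\dfrac{1-\rho^2}{2(e^{2\lambda}-1)}$, or
- (b) $\rho'=1$ and $Q=\dfrac{1-\rho}{2(1+\rho)}\coth\dfrac\lambda2$.

There is a multiplier $S$ of degree $n$ such that, for all $d$, all $|x|\le R$ and all polynomials $f$,
$$\|Sf-U_\rho f\|_x\le r^{n+1}e^{R^2\langle Q\rangle}\|f\|_{\rho'x}.$$

*Proof.* Let $\ell$ and $G$ be holomorphic near the closed unit disc and real on the real axis, with $\operatorname{Re}\ell=\lambda$ and $\operatorname{Re}G=R^2Q$ on the circle. Then $\ell(r)=\langle\lambda P\rangle$ and $G(0)=R^2\langle Q\rangle$. Put
$$\zeta(z)=ze^{-\ell(z)},\qquad \psi=\frac{\rho-\zeta}{1-\rho\zeta}.$$
On the circle $|\zeta|=e^{-\lambda}<1$, so $\psi$ maps the closed disc into the open disc. Also $\psi(0)=\rho$ and $\psi(r)=0$. Direct computation gives
$$\frac{|\psi-\rho|^2}{1-|\psi|^2}=\frac{(1-\rho^2)|\zeta|^2}{1-|\zeta|^2},\qquad \frac{|\psi-1|^2}{1-|\psi|^2}=\frac{1-\rho}{1+\rho}\cdot\frac{|1+\zeta|^2}{1-|\zeta|^2}.$$
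In both cases, Lemma 1 therefore yields
$$\|U_{\psi(z)}f\|_x\le e^{\operatorname{Re}G(z)}\|f\|_{\rho'x}\qquad(|z|=1).\tag{5}$$

Define the operator
$$W=\Big\langle (r/B)^{n+1}\,e^{G(0)-G}\,U_\psi\Big\rangle .$$
By (5) and the triangle inequality, $\|Wf\|_x\le r^{n+1}e^{G(0)}\|f\|_{\rho'x}$.

On the range of $\Pi_m$, the operator $W$ acts as the scalar $\langle(r/B)^{n+1}e^{G(0)-G}\psi^m\rangle$, which is real by symmetry. If $m>n$, the zero of $\psi^m$ at $r$ cancels the pole of $B^{-n-1}$. The integrand is then holomorphic in the disc, and its mean is its value $\rho^m$ at the origin. Hence $S=U_\rho-W$ is a multiplier of degree $n$. ∎

*Proof of Theorem 1.* Let $r=e^{-s}$, and define $\sigma>0$ on the circle by $\sigma^2=\frac12P\sinh s$. We apply Lemma 2(a) with
$$\lambda=\operatorname{arcsinh}(\beta/\sigma)+c_0$$
for a constant $c_0\ge0$.

Under the substitution $z=B(e^{i\alpha})$, the probability measure with density $P$ becomes the uniform measure in $\alpha$, and
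$$\sigma^2=\frac{|1-re^{i\alpha}|^2}{4r}\ge\sin^2\frac\alpha2 .$$
Thus $\langle P\operatorname{arcsinh}(\beta/\sigma)\rangle\le L(\beta)$. We choose $c_0$ so that $\langle\lambda P\rangle=L(\beta)$, which gives the stated $\rho$.

Since $e^{2\lambda}-1\ge2\beta\big(\beta+\sqrt{\beta^2+\sigma^2}\big)/\sigma^2$, the same substitution gives
$$\langle Q\rangle\le\frac{(1-\rho^2)\sinh s}{8\beta}\Big\langle\frac{P}{\beta+\sqrt{\beta^2+\sigma^2}}\Big\rangle\le(1-\rho^2)J(\beta)\sinh s .$$
This proves (3) for polynomials. They are dense for $\|\cdot\|_{\rho x}$, and both $S$ and $U_\rho$ are continuous from that norm to $\|\cdot\|_x$. So (3) holds in general.

For (4), assume $\mathbb ET=0$ and take $f(y)=\mathbb E[T\mid Y_\rho=y]$. Averaging the square of (3) over $x\sim P_X$ gives
$$\mathbb E|Sf(Y)-U_\rho f(Y)|^2\le\varepsilon^2\,\mathbb E|f(Y_\rho)|^2\le\varepsilon^2\operatorname{Var}T.$$
If $N'$ is an independent copy of $N$, then $(T,\rho Y+\sqrt{1-\rho^2}N')$ has the law of $(T,Y_\rho)$. Jensen's inequality gives $\mathbb E|T-U_\rho f(Y)|^2\le\operatorname{mmse}(T\mid Y_\rho)$, and the triangle inequality completes the proof. ∎

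**Remark 1.** Since (3) holds for each $x$, it also applies to tests. Suppose that a $\{0,1\}$-valued $f(Y_\rho)$ distinguishes two priors on the ball, with both error probabilities at most $\alpha$. Then $\mathbb E(Sf(Y)-i)^2\le(\sqrt\alpha+\varepsilon)^2$ under prior $i\in\{0,1\}$. When $\alpha,\varepsilon\to0$, this is strong separation in the sense of [4, 6].

## 3 The SNR Loss

We now show that Theorem 1 gives up the least possible SNR, to within a constant factor.

**Definition 2.** For $\theta>0$, let $\kappa(\theta)$ be the infimum of all $\kappa\in[0,1]$ such that
$$\limsup_{R\to\infty}\ \sup_{(T,X)\in\mathscr C_R}\frac{\operatorname{pmmse}_{\lfloor\theta R^2\rfloor}(T\mid Y)-\operatorname{mmse}(T\mid Y_{\sqrt{1-\kappa}})}{\operatorname{Var}T}\le0 .$$

The MMSE is non-increasing in the SNR, so every $\kappa\in(\kappa(\theta),1]$ has this property.

**Theorem 2.** As $\theta\to\infty$,
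$$\Big(\frac4e-o(1)\Big)\sqrt\theta\,e^{-\pi\sqrt\theta}\le\kappa(\theta)\le(16+o(1))\sqrt\theta\,e^{-\pi\sqrt\theta}.$$
As $\theta\to0$, we have $(1-o(1))\,\theta\le1-\kappa(\theta)\le10\,\theta$.

The second statement says that when $n$ is a small fraction of $R^2$, degree $n$ is worth a signal energy of order $n$ in the worst case. The achievability bounds use the following asymptotics.

**Lemma 3.** As $\beta\to0$, with $\Lambda=\log(4/\beta)$,
$$L(\beta)=\frac{2\beta}\pi(\Lambda+1+o(1)),\qquad J(\beta)=\frac{\Lambda-1+o(1)}{4\pi\beta}.$$
As $\beta\to\infty$, we have $L(\beta)=\log(4\beta)+o(1)$. For all $\beta$, we have $J(\beta)\le1/(16\beta^2)$.

*Proof.* See Appendix B. ∎

**Proposition 1.** For each $A>16$ there are $c,\theta_0>0$ with the following property. If $\theta=n/R^2\ge\theta_0$ and $1-\rho^2=A\delta(\theta)$, then every $(T,X)\in\mathscr C_R$ satisfies
$$\operatorname{pmmse}_n(T\mid Y)\le\operatorname{mmse}(T\mid Y_\rho)+3e^{-cR^2\delta(\theta)}\operatorname{Var}T .$$

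*Proof.* Fix $\eta>0$ with $16e^\eta<A$. Apply Theorem 1 with
$$\Lambda=\pi\sqrt\theta-\eta,\qquad\beta=4e^{-\Lambda},\qquad s=2\eta\beta/\pi,$$
and call the resulting parameters $\rho_0$ and $\varepsilon$. By Lemma 3, as $\theta\to\infty$,
$$1-\rho_0^2\le2(s+L(\beta))=\frac{4\beta}\pi(\Lambda+1+\eta+o(1))=(16e^\eta+o(1))\,\delta(\theta).$$
So $\rho_0\ge\rho$ for large $\theta$. Moreover,
$$(1-\rho_0^2)J(\beta)\frac{\sinh s}s\le\frac{\Lambda^2+\eta\Lambda+o(\Lambda)}{\pi^2},\qquad \theta\ge\frac{\Lambda^2+2\eta\Lambda}{\pi^2}.$$
Hence $-\log\varepsilon\ge R^2s(\eta-o(1))\Lambda/\pi^2\ge cR^2\delta(\theta)$. Now square (4) and use $\operatorname{mmse}\le\operatorname{Var}T$. ∎

For the converse we use a skewed binary input. Given $0<b\le R$, let $X_b\in\{-R,R\}$ satisfy
$$\frac{\mathbb P(X_b=R)}{\mathbb P(X_b=-R)}=e^{-2R(R-b)}.$$
At $\rho=1$, the optimal decision threshold lies at distance $b$ below the rare symbol $R$. For general $\rho$, the posterior odds of the rare symbol at $Y_\rho=\rho R+N$ are $e^{2\rho R(N+b_\rho)}$, where $b_\rho=(b-(1-\rho^2)R)/\rho$.

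The MMSE of the indicator of an event is the probability of the event times the mean, on that event, of the posterior probability of its complement. Since $\mathbb P(X_b=-R)\ge\frac12$, it follows that
$$\frac{\operatorname{mmse}(X_b\mid Y_\rho)}{\operatorname{Var}X_b}\le2\,\mathbb E\frac1{1+e^{2\rho R(N+b_\rho)}}.\tag{6}$$
This tends to $0$ when $b_\rho\to\infty$ and $\rho R\ge1$.

Polynomials behave differently. At the decision threshold, the slope of $\log p_Y$ changes abruptly by $2R$. This forces a polynomial of controlled norm to oscillate or be negligible within a distance of order $R\delta(\theta)$ of the threshold.

**Proposition 2.** For each $0<A<4/e$ there are $c,C,\theta_0>0$ such that, if $\theta=n/R^2\ge\theta_0$ and $0<b\le AR\delta(\theta)$, then
$$\operatorname{pmmse}_n(X_b\mid Y)\ge(1-Ce^{-cb})\operatorname{Var}X_b .$$

*Proof.* See Appendix C. ∎

*Proof of Theorem 2.* Throughout, $n=\lfloor\theta R^2\rfloor$ and $R\to\infty$ with $\theta$ fixed.

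*Large $\theta$.* For $A>16$, Proposition 1 and the continuity of $\delta$ give $\kappa(\theta)\le A\delta(\theta)$ whenever $\theta>\theta_0$.

Next let $A<4/e$, let $\theta$ exceed the $\theta_0$ of Proposition 2, and let $\kappa<A\delta(\theta)$. Take $T=X=X_b$ with $b=AR\delta(n/R^2)$. The normalized polynomial error tends to $1$. At $\rho^2=1-\kappa$ we have $b_\rho\to\infty$, so the normalized MMSE tends to $0$ by (6). Thus $\kappa(\theta)\ge A\delta(\theta)$.

*Small $\theta$.* Fix $\eta\in(0,1)$ and apply Theorem 1 with $s=\eta$ and $\beta=(1+\eta)/(4\sqrt\theta)$. Then $J(\beta)\sinh s<\theta s$, so $\varepsilon\to0$ as $R\to\infty$. By Lemma 3, as $\theta\to0$,
$$1-\kappa(\theta)\ge\rho^2=(1+o(1))\,e^{-2\eta}(1+\eta)^{-2}\theta .$$
Since $\eta$ is arbitrary, $1-\kappa(\theta)\ge(1-o(1))\theta$.

For the other direction, let $X=-R$ with probability $p=e^{-5n}$, and otherwise let $X$ be uniform on the points $x_j=jR/n$, $0\le j\le n$. Let $T=\mathbf 1\{X=-R\}$. If $\deg q\le n$, then $\tilde q(x)=\mathbb Eq(x+N)$ also has degree at most $n$. Lagrange interpolation gives
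$$|\tilde q(-R)|\le\sum_{j=0}^n\frac{(2n)^n}{j!(n-j)!}|\tilde q(x_j)|\le(4e)^n\max_j|\tilde q(x_j)|.$$
By Jensen's inequality and $2\log(4e)<5$,
$$\mathbb E(T-q(Y))^2\ge\min_{t\in\mathbb R}\Big[p(1-t)^2+\frac{(1-p)\,t^2}{(n+1)(4e)^{2n}}\Big]=(1-o(1))\,p .$$
If $\rho^2>10\theta$, however, the estimator $\mathbf 1\{Y_\rho<-\rho R+\sqrt R\}$ has error at most $o(p)+e^{-(\rho R-\sqrt R)^2/2}=o(p)$. Hence $1-\kappa(\theta)\le10\theta$. ∎

## 4 The Critical Degree

We turn to estimating $X$ itself, with no allowance in SNR. Let
$$\Delta_n(R)=\sup_{(X,X)\in\mathscr C_R}\frac{\operatorname{pmmse}_n(X\mid Y)-\operatorname{mmse}(X\mid Y)}{\operatorname{Var}X}\in[0,1].$$

**Theorem 3.** Let $R\to\infty$ and $n=n(R)$, and put
$$\omega=\frac{\pi\sqrt n}R-\log R-\log\log R .$$
If $\omega\to+\infty$, then $\Delta_n(R)\to0$. If $\omega\to-\infty$, then $\Delta_n(R)\to1$, even when the supremum is restricted to scalar binary inputs.

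The link with Section 3 is that the MMSE cannot drop over an SNR window much narrower than $1/R$.

**Lemma 4.** If $|X|\le R$ and $0\le\rho\le1$, then
$$\operatorname{mmse}(X\mid Y_\rho)-\operatorname{mmse}(X\mid Y)\le4R(1-\rho)\operatorname{Var}X .$$

*Proof.* Center $X$, so that now $|X|\le2R$. Let $\hat X$ and $\Sigma$ be the posterior mean and covariance given $Y_\rho$. The Jacobian of $\hat X$ with respect to the output is $\rho\Sigma$. The derivative of the MMSE with respect to $\rho^2$ is $-\mathbb E\operatorname{tr}\Sigma^2$ [15]. Gaussian integration by parts gives
$$\mathbb E\big[(X\cdot N)(X\cdot\hat X)\big]=\rho\,\mathbb E[X^{\mathsf T}\Sigma X]=\rho\,\mathbb E\big[\operatorname{tr}\Sigma^2+\hat X^{\mathsf T}\Sigma\hat X\big]\ge\rho\,\mathbb E\operatorname{tr}\Sigma^2 .$$
By Cauchy–Schwarz, the left side is at most $(\mathbb E|X|^4)^{1/2}(\mathbb E|\hat X|^2)^{1/2}\le2R\operatorname{Var}X$. So the derivative of the MMSE with respect to $\rho$ is at least $-4R\operatorname{Var}X$. ∎

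*Proof of Theorem 3.* Since $\Delta_n(R)$ is non-increasing in $n$, we may assume $|\omega|\le\log\log R$. Then $\theta\to\infty$ and
$$R\delta(\theta)=(1+o(1))\,e^{-\omega}/\pi,\qquad R^2\delta(\theta)\to\infty .$$
If $\omega\to+\infty$, Proposition 1 with $A=17$ and Lemma 4 give
$$\Delta_n(R)\le68R\delta(\theta)+3e^{-cR^2\delta(\theta)}\to0 .$$
If $\omega\to-\infty$, take $b=R\delta(\theta)\to\infty$. Proposition 2 with $A=1$ and (6) with $\rho=1$ show that the normalized gap for $X_b$ tends to $1$. ∎

**Remark 2.** The input $X_b$ has very small variance, but degree of order $R^2\log^2R$ can also be necessary when $\operatorname{Var}X\asymp R^2$. Let $n=\lfloor(R\log R/2\pi)^2\rfloor$, and let $d$ be the least integer with
$$b:=\frac R2-\frac{\log d}R\le\sqrt n\,e^{-2\pi\sqrt n/R}.$$
Then $b\to\infty$. Let $X=0$ with probability $\frac12$, and otherwise let $X$ be uniform on $Re_1,\dots,Re_d$. Thresholding each coordinate at $R-b/2$ shows that the MMSE is $o(R^2)$.

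To bound the error of a polynomial estimate of $X_i$, keep only the events $X=0$ and $X=Re_i$, and average over the other noise coordinates. What remains is a translate of the problem in Proposition 2, with radius $R/2$. Summing over $i$ gives $\operatorname{pmmse}_n(X\mid Y)\ge(1-o(1))R^2/2$, while $\operatorname{Var}X\le R^2/2$.

## 5 A Dimension-Free Bernstein Approximation Theorem

For fixed $R$, the remainder in Proposition 1 stops being small as $n\to\infty$. In that range we use the analyticity of the conditional expectation.

**Theorem 4.** There is an absolute constant $C$ such that, for $n\ge R^2\ge1$ and $(T,X)\in\mathscr C_R$,
$$\operatorname{pmmse}_n(T\mid Y)-\operatorname{mmse}(T\mid Y)\le C\theta^{5/2}\,n\,e^{-\pi\sqrt\theta}\operatorname{Var}T .$$

As in [1], the proof combines a derivative bound with a Jackson inequality. Here both must be dimension-free and must carry the right exponential constant.

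**Proposition 3.** Let $(T,X)\in\mathscr C_R$ and $f(y)=\mathbb E[T\mid Y=y]$. For $0<\tau<\pi/(2R)$ and every $y$,
$$\sum_{k\ge0}\frac{\tau^{2k}}{(k!)^2}|\nabla^kf(y)|^2\le\frac{e^{4\tau R}}{\cos^2(\tau R)}\,\mathbb E\big[|T|^2\mid Y=y\big].$$

*Proof.* See Appendix D. ∎

Let $\mathcal L=\sum_m m\Pi_m=y\cdot\nabla-\sum_i\partial_i^2$.

**Proposition 4.** Suppose $n,R\ge1$ and $\nu:=\sqrt n-\frac R\pi\log n-\frac32R>0$. For each $k\ge1$ there is a multiplier $S$ of degree $n$ such that, for all $d$, all $|x|\le R$ and all polynomials $f$,
$$\|f-Sf\|_x\le e\,\nu^{-2k}\|\mathcal L^kf\|_x .$$

*Proof.* See Appendix E. ∎

*Proof of Theorem 4.* Note that $ne^{-\pi\sqrt\theta}=e^{-3\pi/2}e^{-\pi\nu/R}$. The claim is therefore trivial if $\nu<4R$. Assume $\nu\ge4R$, so that $\sqrt\theta\ge4$. Center $T$, let $f(y)=\mathbb E[T\mid Y=y]$, and put
$$\tau=\frac\pi{2R}(1-\theta^{-1/2}),\qquad\tau'=\tau(1-\theta^{-1/2}).$$

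Let $a_m(x)$ be the $L^2$ norm of the degree-$m$ Hermite component of $f(x+\cdot)$. For $P_X$-almost every $x$, all derivatives of $f$ have finite norm $\|\cdot\|_x$ by Proposition 3, and
$$\|\nabla^kf\|_x^2=\sum_mk!\binom mk a_m(x)^2 .$$
Since $\cos(\tau R)\ge\theta^{-1/2}$, Proposition 3 gives
$$\sum_m\mathbb E\,a_m(X)^2\sum_k\binom mk\frac{\tau^{2k}}{k!}\le C\theta\operatorname{Var}T .$$

Put $t=\tau\sqrt m$. The inner sum is at least $ce^{2t}/(1+t)$. For $t\le3$, use the term $k=0$. For $t>3$, use the term $k=\lfloor t\rfloor$: here $m\ge4$ and $k\le\frac\pi2\sqrt m$, so $k!\binom mk\ge cm^k$, and Stirling's formula gives the bound. Since $e^{2t}/(1+t)\ge\theta^{-1/2}e^{2\tau'\sqrt m}$, we obtain
$$\sum_me^{2\tau'\sqrt m}\,\mathbb E\,a_m(X)^2\le C\theta^{3/2}\operatorname{Var}T.\tag{7}$$

Write $\mathcal L=\mathcal L_x+x\cdot\nabla$. In the Hermite expansion about $x$, the operator $\mathcal L_x$ multiplies level $m$ by $m$. The operator $x\cdot\nabla$ maps level $m$ to level $m-1$ with norm at most $R\sqrt m$. Hence $\mathcal L^k$ is a sum of $k+1$ operators, each lowering the level by a fixed amount. On level $m$, each has norm at most
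$$(m+R\sqrt m)^k\le\Big(\sqrt m+\frac R2\Big)^{2k}\le\Big(\frac{2k}{e\tau'}\Big)^{2k}e^{\tau'\sqrt m+\pi/4}.$$

Take $k=\lfloor\tau'\nu/2\rfloor$, so that $1\le k\le\sqrt\theta$ and $(2k/e\tau'\nu)^{2k}\le e^{2-\tau'\nu}$. Apply Proposition 4 to the partial sums of the expansion of $f$ about $x$, and pass to the limit. This gives
$$\|f-Sf\|_x^2\le C\theta\,e^{-2\tau'\nu}\sum_me^{2\tau'\sqrt m}a_m(x)^2 .$$
The polynomial $Sf$ does not depend on $x$. Average over $x\sim P_X$, and use (7) together with $2\tau'\nu\ge\pi\nu/R-2\pi$. ∎

**Remark 3.** The exponent is optimal for every fixed $R$, by the classical theory of Hermite series [16]. For $X$ uniform on $\{-R,R\}$, we have $f(y)=R\tanh(Ry)$ and $P_Y\ge\frac12\mathcal N(R,1)$. A gap of $O(e^{-2\tau\sqrt n})$ would make the orthonormal Hermite coefficients of $f$ about $R$ of size $O(e^{-\tau\sqrt m})$. The orthonormal Hermite polynomials are $O(e^{\sqrt m|\operatorname{Im}z|})$ locally uniformly, so $f$ would be holomorphic for $|\operatorname{Im}z|<\tau$. The pole at $i\pi/(2R)$ forces $2\tau\le\pi/R$.

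## Appendix A: Proof of Lemma 1

Let $F(z)=\mathbb Ef(z+N)$ for $z\in\mathbb C^d$. This transform sends $\mathrm{He}_\alpha$ to $z^\alpha$, so it sends $U_wf$ to $F(w\,\cdot)$. Let $Z,Z'$ be independent standard complex Gaussian vectors, normalized by $\mathbb E|Z_j|^2=1$. The monomials $Z^\alpha$ are orthogonal with squared norms $\alpha!$, as are the $\mathrm{He}_\alpha(N)$. The transform commutes with translations, so
$$\|f\|_x^2=\mathbb E|F(x+Z)|^2 .$$

For a polynomial $H$, a point $v\in\mathbb C^d$ and $\sigma>0$, Cauchy–Schwarz on the coefficients gives
$$|H(v)|^2\le e^{|v|^2/\sigma^2}\,\mathbb E|H(\sigma Z')|^2 .$$
Apply this conditionally on $Z$, with $H=F(x'+wZ+\cdot)$, $v=wx-x'$ and $\sigma^2=1-|w|^2$. Averaging over $Z$,
$$\mathbb E|F(w(x+Z))|^2\le e^{|v|^2/\sigma^2}\,\mathbb E|F(x'+wZ+\sigma Z')|^2 .$$
The left side is $\|U_wf\|_x^2$. Since $wZ+\sigma Z'$ has the law of $Z$, the last expectation is $\|f\|_{x'}^2$. ∎

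## Appendix B: Proof of Lemma 3

The classical expansion of the complete elliptic integral of the first kind gives
$$K(\beta):=\int_0^{\pi/2}\frac{d\phi}{\sqrt{\beta^2+\sin^2\phi}}=\log\frac4\beta+o(1)\qquad(\beta\to0).$$
We have $L'=\frac2\pi K$ and $L(0+)=0$, so integration gives the expansion of $L$.

Substitute $\phi=\beta u$ and use dominated convergence, with $\sin\phi\ge2\phi/\pi$. This gives
$$K(\beta)-4\pi\beta J(\beta)\longrightarrow\int_0^\infty\frac{du}{\sqrt{1+u^2}\,\big(1+\sqrt{1+u^2}\big)}=\int_0^\infty\frac{dt}{1+\cosh t}=1,$$
which is the expansion of $J$.

As $\beta\to\infty$, we have $\operatorname{arcsinh}(\beta/\sin\phi)=\log(2\beta/\sin\phi)+o(1)$ uniformly in $\phi$, and the mean of $-\log\sin\phi$ over $(0,\pi/2)$ is $\log2$. Finally, the integrand of $J$ is at most $1/(2\beta)$. ∎

## Appendix C: Proof of Proposition 2

Fix $\eta\in(0,\frac12)$ with $(1+2\eta)A<4/e$. By enlarging $C$, we may assume $b\ge1/\eta$. Since $\delta\le1/(e\pi)$, we have $b\le R$ and $p:=\mathbb P(X_b=R)\le\frac12$.

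The shifted output $Y-R+b$ has density
$$\frac p{\sqrt{2\pi}}\,e^{-(u-b)^2/2}(1+e^{-2Ru})\ge\frac p{\sqrt{2\pi}}\,e^{-V(u)},\qquad V(u)=\frac{(u-b)^2}2+R(u-|u|).$$
Let $q$ be a real polynomial of degree at most $n$, and put $M^2=\int_{\mathbb R}q^2e^{-V}$. We will show that
$$\Big|\int_{\mathbb R}q(u)e^{-(u-b)^2/2}\,du\Big|\le Ce^{-cb}M.\tag{8}$$

This suffices. If $q(Y-R+b)$ has mean zero, its covariance with $\mathbf 1\{X_b=R\}$ is $p\,\mathbb Eq(b+N)$, and its variance is at least $pM^2/\sqrt{2\pi}$. By (8), its squared correlation with $X_b$ is at most $Ce^{-2cb}$. The ratio $\operatorname{pmmse}_n/\operatorname{Var}X_b$ equals one minus the largest such squared correlation.

**Step 1: a bound off the real axis.** Let $a=2\sqrt n$. On $\mathbb C\setminus[-a,a]$, let $D=\sqrt{u^2-a^2}$ with $D\sim u$ at infinity. Using the principal arcsine, define
$$\Phi(u)=\frac{b^2}4+\Big(\frac u4+\frac{R-b}2\Big)(u-D)-\frac R\pi\,u\arcsin\frac au .$$
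This function is bounded and holomorphic, including at infinity. On both sides of the slit, $D$ is imaginary and $\operatorname{Re}\arcsin(a/u)=\frac\pi2\operatorname{sgn}u$. Hence $\operatorname{Re}\Phi=V/2$ there.

The variable $z=a/(u+D)$ ranges over the unit disc, and $u=\frac a2(z+z^{-1})$. The function
$$H(z)=(1-z^2)^{1/2}z^nq(u)e^{-\Phi(u)}$$
is bounded and holomorphic in the disc, because $\deg q\le n$. Its boundary values satisfy
$$\langle|H|^2\rangle=\frac2{\pi a}\int_{-a}^aq^2e^{-V}\le\frac{2M^2}{\pi a}.$$
Cauchy–Schwarz on the Taylor coefficients gives $|H(z)|^2\le\langle|H|^2\rangle/(1-|z|^2)$.

Suppose $|u|\le a/2$ and $v:=\operatorname{Im}u>0$. Then
$$|z|\ge\tfrac12,\qquad |1-z^2|=\frac{2|zD|}a\ge\tfrac12,\qquad 1-|z|^2\ge\frac{2|z|v}a\ge\frac va .$$
Therefore
$$|q(u)|\le CMv^{-1/2}\exp\operatorname{Re}\Big[\frac{(u-b)^2}4+\Psi(u)\Big],\tag{9}$$
where
$$\Psi(u)=n\log\frac{u+D}a+\Phi(u)-\frac{(u-b)^2}4 .$$

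**Step 2: decay near the rare symbol.** On the interval $(0,a)$ we have $V=(u-b)^2/2$ and $|z|=1$, so $\operatorname{Re}\Psi$ has boundary value $0$. Differentiating, with $n=a^2/4$, gives
$$\Psi'(u)=-\frac D2-\frac{(R-b)u}{2D}+\frac R2-\frac R\pi\Big(\arcsin\frac au-\frac aD\Big).$$
In the upper half-plane, with $\xi=|u|/a\le\frac12$,
$$D=ia\,(1+O(\xi^2)),\qquad\arcsin\frac au=\frac\pi2-i\log\frac{a-iD}u .$$
It follows that
$$\begin{aligned}\partial_v\operatorname{Re}\Psi=-\operatorname{Im}\Psi'&=\sqrt n-\frac R\pi\Big(\log\frac2\xi-1\Big)+O(\sqrt n\,\xi^2+R\xi)\\&=\frac R\pi\log\frac{e|u|}{4R\delta(\theta)}+O(\sqrt n\,\xi^2+R\xi).\end{aligned}$$

Consider the rectangle $|\operatorname{Re}u-b|\le\eta b$, $0<v\le1$. There $|u|\le(1+2\eta)AR\delta(\theta)$, so the last logarithm is at most a negative constant. Also $\xi\le e^{-\pi\sqrt\theta}$, so the error term is $O(Re^{-\pi\sqrt\theta})$. If $\theta_0$ is large, integration in $v$ gives $\operatorname{Re}\Psi\le-cRv$ on the rectangle. By (9),
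$$\big|q(u)e^{-(u-b)^2/2}\big|\le CMv^{-1/2}\exp\Big(-cRv-\frac{(\operatorname{Re}u-b)^2}4\Big).\tag{10}$$

**Step 3: moving the contour.** The integrand in (8) is entire. Replace the segment $|u-b|\le\eta b$ by the other three sides of the rectangle. By (10), the top contributes at most $CMe^{-cR}$, and the vertical sides contribute at most $CMe^{-\eta^2b^2/4}$. On the rest of the real line, Cauchy–Schwarz and $V\le(u-b)^2/2$ give the bound $CMe^{-\eta^2b^2/4}$. Since $1/\eta\le b\le R$, this proves (8). ∎

## Appendix D: Proof of Proposition 3

By summing over coordinates, we may take $T$ scalar. Write $\mathbb E_y$ for expectation given $Y=y$. Bayes' formula gives
$$f(y+z)=\frac{\mathbb E_y[Te^{z\cdot X}]}{\mathbb E_y[e^{z\cdot X}]}.$$
On the Hilbert space $\mathfrak F=\bigoplus_{k\ge0}(\mathbb C^d)^{\otimes k}$, let $\Gamma_xv=x\otimes v$. Define
$$\mathsf A=\mathbb E_y[Te^{\tau\Gamma_X}],\qquad\mathsf M=\mathbb E_y[e^{\tau\Gamma_X}].$$
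The operator $\Gamma_x$ is $|x|$ times an isometry, so $\|\mathsf A\|\le e^{\tau R}\,\mathbb E_y|T|$.

An isometry extends to a unitary on a larger space. For $|\zeta|\le\tau R$ we have
$$\operatorname{Re}e^\zeta\ge\gamma:=e^{-\tau R}\cos(\tau R)>0 .$$
By the spectral theorem, the Hermitian part of $e^{\tau\Gamma_x}$ is at least $\gamma$ whenever $|x|\le R$. The same then holds for $\mathsf M$. So $\mathsf M$ is invertible and $\|\mathsf M^{-1}\|\le1/\gamma$.

Let $v=(v_k)=\mathsf M^{-1}\mathsf A\mathbf 1$, where $\mathbf 1$ is the unit vector of the summand $k=0$. Then
$$\sum_k|v_k|^2\le\frac{e^{4\tau R}}{\cos^2(\tau R)}\,\mathbb E_yT^2 .$$
For real $|z|<1$, the functional $\mathrm{ev}_z(v)=\sum_kv_k\cdot z^{\otimes k}$ is bounded on $\mathfrak F$, and $\mathrm{ev}_z\circ\Gamma_x=(x\cdot z)\,\mathrm{ev}_z$. Applying it to $\mathsf Mv=\mathsf A\mathbf 1$ gives
$$f(y+\tau z)=\sum_kv_k\cdot z^{\otimes k}.$$
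Thus $\tau^k\nabla^kf(y)/k!$ is the symmetrization of $v_k$. Symmetrization does not increase the norm, and the proposition follows. ∎

## Appendix E: Proof of Proposition 4

Put $h=R(1+\frac1\pi\log n)$ and $\mu=\sqrt n-h=\nu+R/2$. Then $n\ge2$ and $\mu^2-R^2/4\ge\nu^2$. For each $t>0$, we construct an operator $W_t=\sum_mw_m(t)\Pi_m$ with real coefficients such that $w_m(t)=e^{-mt}$ for $m>n$ and
$$\|W_tf\|_x\le e^{1-\nu^2t}\|f\|_x\qquad(|x|\le R).\tag{11}$$

For $t\le\mu^{-2}$, take $W_t=U_{e^{-t}}$. By Lemma 1, the logarithm of its norm is at most
$$\frac{R^2}2\tanh\frac t2\le\frac{R^2t}4\le(\mu^2-\nu^2)t\le1-\nu^2t .$$

For $t>\mu^{-2}$, set $s=t\mu/\sqrt n\ge1/n$ and $r=e^{-s}$, so that $t-s=th/\sqrt n$. Apply Lemma 2(b) with
$$\lambda=\frac{t-s}{\langle\sqrt P\rangle\sqrt P}.$$
This choice gives $\rho=e^{-t}$. Let $W_t$ be $U_\rho$ minus the resulting multiplier.

By Parseval's identity, the bound $4^{-j}\binom{2j}j\le(\pi j)^{-1/2}$, and $1-r^2\ge1/n$,
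$$\Big\langle\frac1{|1-rz|}\Big\rangle=\sum_{j\ge0}16^{-j}\binom{2j}j^2r^{2j}\le1+\frac1\pi\log\frac1{1-r^2}\le\frac hR .$$
Hence $\langle\sqrt P\rangle^2\le2sh^2/R^2$. Using $\coth(\lambda/2)\le1+2/\lambda$, we get
$$R^2\langle Q\rangle\le\frac{R^2t}4\Big(1+\frac{2\langle\sqrt P\rangle^2}{t-s}\Big)\le\frac{R^2t}4+sh\sqrt n .$$
The logarithm of the bound in Lemma 2 is therefore at most
$$-ns+sh\sqrt n+\frac{R^2t}4=-\Big(\mu^2-\frac{R^2}4\Big)t\le-\nu^2t .$$
This proves (11).

The coefficients $w_m(t)$ are piecewise continuous in $t$, and (11) at $x=0$ bounds them by $e^{1-\nu^2t}$. We may thus define, on polynomials,
$$S=I-\frac1{(k-1)!}\int_0^\infty t^{k-1}W_t\mathcal L^k\,dt .$$
On the range of $\Pi_m$ with $m>n$, the subtracted term is the identity. So $S$ is a multiplier of degree $n$. Integrating (11) gives $\|f-Sf\|_x\le e\,\nu^{-2k}\|\mathcal L^kf\|_x$. ∎
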